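# Size-Independent Convergence of Proportional Response in Stochastic Online Fisher Markets: Learning How to Open

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** In a periodic Fisher market, the same items are restocked in every period and each buyer privately draws a new valuation. Each period therefore has its own market equilibrium. We ask how many rounds of decentralized bidding are needed to approach it. Started afresh, proportional response needs a number of rounds that grows with the market. The online proportional response of Yang, Lee, Chen and Lin uses one round, but can stay arbitrarily far from this benchmark.

**Methodology/results:** We show that when buyers are independent of one another, the number of rounds does not depend on the size of the market. Buyers learn their opening bids from their own histories and then use ordinary proportional response. With comparable budgets, $k$ rounds per period achieve a $1-\mathcal O(\log k/k)$ fraction of the Nash social welfare of the period's full-information equilibrium. With arbitrary budgets, a single round achieves a $0.56$ fraction. The distributions are arbitrary and unknown, and the additional cost of learning does not grow with the horizon. The proof combines reserve prices, a variance bound and a Poisson comparison. With $N$ correlated buyers, every one-round strategy can lose a factor of order $N^{1/4}$.

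**Managerial implications:** A platform can come close to the equilibrium of each period without collecting valuations, and need not lengthen its bidding sessions as it grows.

## 1 Introduction

In a Fisher market, $N$ buyers spend budgets on $M$ divisible items. The equilibrium maximizes the Nash social welfare, the budget-weighted geometric mean of the utilities (Eisenberg and Gale, 1959). It can be found by *proportional response*: items are shared in proportion to bids, and each buyer then splits her budget in proportion to the utility that each item gave her. After $k$ rounds, the logarithm of the Nash social welfare is within $\log(MN)/k$ of its optimum (Birnbaum et al., 2011).

When computing capacity or advertising space is allocated repeatedly, valuations change before a long bidding process can finish. Yang et al. (2024) modeled this with perishable items, fresh private valuations and one bid per period. They asked whether such a market can reach equilibrium without disclosure of valuations. Their benchmark is one fixed bid matrix, which cannot react to who wants what in a given period.

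We study their question against the equilibrium of the *realized* valuations. The obstacle is that a buyer knows what she wants today but not what her competitors want. If she opens on few items, they may be crowded. If she opens on many, her money needs about $\log N$ rounds to concentrate on the right ones. We show that for independent buyers there is always an opening that avoids both problems, and that it can be learned.

### 1.1 Main Contributions

**Equilibrium in a size-independent number of rounds.** With independent buyers and comparable budgets, $k$ rounds per period lose $\mathcal O(\log k/k)$ in logarithmic Nash social welfare (Theorem 4.1). Prices and utilities approach their equilibrium values as well (Corollary 4.1). We assume no bound on ratios of values, no smoothness of the distributions and no large-market condition.

**A constant factor with one bid.** For $k=1$, which is the protocol of Yang et al. (2024), the same algorithm achieves a $0.56$ fraction of the full-information Nash social welfare for arbitrary budgets.

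**Learning in many worlds.** The learning cost is independent of the horizon on every input sequence. The guarantees therefore tolerate corruption and arbitrary dependence over time (Theorem 5.1). For stationary input we also give a polynomial-time learner and a moving-average rule (Theorem 4.3).

**Lower bounds.** The guarantees fail for online proportional response and for uninformed openings, and the one-round guarantee fails for correlated buyers. No opening rule has loss $o(1/k^2)$ in all markets (Proposition 6.1).

### 1.2 Related Work

**Distributed algorithms for Fisher markets.** Zhang (2011) analyzed proportional response in Fisher markets. Birnbaum et al. (2011) identified it with mirror descent on the program of Shmyrev (2009). Our Lemma 2.1 and the telescoping step in Proposition 3.1 follow their analysis. Cheung et al. (2019) track equilibria that move slowly, whereas ours may change completely in each period.

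**Online Fisher markets.** Gao et al. (2021), Liao et al. (2022) and Yang, Kumar and Kroer (2026) study fairness of utilities accumulated over the horizon. We measure fairness within each period, where each budget is spent in full. Brânzei et al. (2017) bound the Nash welfare loss at complete-information Nash equilibria of the trading post by a factor of two. Our buyers have incomplete information and follow a prescribed rule.

**Stochastic matching.** The closest structural result is due to Ahmadian et al. (2026). Under independent vertex arrivals, locally chosen menus of size $m$ preserve all but an $\mathcal O(1/\sqrt m)$ fraction of the maximum matching, which is then computed centrally. Theorem 4.2(b) is a counterpart for Nash welfare with cardinal values and divisible items, where a buyer may need arbitrarily many items. Controlling correlations is also central to matching sparsifiers (Behnezhad et al., 2020; Behnezhad, 2026). Censor-Hillel et al. (2026) showed that a known stochastic graph model permits constant-round distributed approximations. Here the distributions are unknown and the rounds are those of unmodified proportional response.

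**Online learning algorithms.** Our mixture update is that of universal portfolios (Cover, 1991), and our moving average is the Soft-Bayes update (Orseau et al., 2017). Learnable proportional weights appear in Lavastida et al. (2021), and with exponentiated values in Cohen and Panigrahi (2023). Comparison with Poisson variables in convex order is a familiar rounding tool (Barman et al., 2021).

### 1.3 Notations

Logarithms are natural and $0\log0=0$. Inequalities between vectors are coordinatewise. We write $D(a\|b)=\sum a\log(a/b)$, summed over all entries. For a Poisson variable $P$ of mean $K$, let
$$h(K)=\mathbb E\log(1+P).$$
Then $h(K)\le\log(1+K)$, $0\le h'\le\log2$ and $h(1)=0.5734\ldots$

## 2 Preliminaries

### 2.1 Static Linear Fisher Markets

There are $M\ge2$ items in unit supply. Buyer $i$ has a budget $B_i>0$, with $\sum_iB_i=1$. She has a nonzero valuation $v_i\in\mathbb R_+^M$ and utility $u_i(x_i)=\langle v_i,x_i\rangle$. Rescaling $v_i$ changes none of our algorithms or metrics. Except in the lower-bound examples, we take $\sum_jv_{ij}=1$.

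For any nonnegative matrix $x$, put
$$W(x)=\sum_iB_i\log u_i(x_i).$$
We call $x$ *feasible* if $\sum_ix_{ij}\le1$ for all $j$. An equilibrium allocation $x^*$ attains the maximum $W^*$ of $W$ over feasible allocations. Its utilities and prices satisfy
$$B_iv_{ij}\le u_i^*p_j^*,\qquad \sum_jp_j^*=1. \tag{1}$$

A bid matrix $b\ge0$ has row sums $B_i$. The *trading post* sets prices $p_j=\sum_ib_{ij}$ and allocates $X(b)_{ij}=b_{ij}/p_j$. Items without bids are not allocated. We call $b$ *proper* if $b_{ij}=0$ whenever $v_{ij}=0$, and an *opening* if $b_{ij}>0$ exactly when $v_{ij}>0$. The Shmyrev objective and the proportional response map are
$$S(b)=\sum_{i,j}b_{ij}\log\frac{B_iv_{ij}}{p_j},\qquad \mathrm{PR}(x)_{ij}=\frac{B_iv_{ij}x_{ij}}{u_i(x_i)}.$$

**Lemma 2.1.** *Let $b$ be proper with prices $p$, and let $x$ be feasible with positive utilities. Then*
$$S(b)\le W(X(b)),\qquad W(x)\le S(\mathrm{PR}(x)),\qquad S(b)\le W^*-D(p\|p^*).$$

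### 2.2 Online Linear Fisher Markets

In period $t=1,\dots,T$, buyer $i$ privately observes $v_{i,t}$. She chooses an opening $b^1_{i,t}$ from this valuation and her own history. A *session* of $k$ rounds follows:
$$x_t^n=X(b_t^n),\qquad b_t^{n+1}=\mathrm{PR}(x_t^n),\qquad n=1,\dots,k.$$
The allocation $x_t^k$ is implemented at the prices $p_t^k$ of $b_t^k$. The response $b_t^{k+1}$ is computed privately and is not submitted. Thus $k=1$ means one bid per period.

## 3 Proportional Response with Learned Openings

We first analyze one session, and then describe how openings are learned.

### 3.1 Warm Up: A Single Session

Define the *gap* of an opening $w$ at the valuation profile $v$ by
$$G(w,v)=\min_{c\text{ proper}}\Big\{W^*-S(c)+\frac1kD(c\|w)\Big\}\ge0.$$
The gap is small when some nearly optimal bid matrix is not too far from $w$. In a session, let $R_{ij}=b_{ij}^{k+1}/b_{ij}^1$ if $v_{ij}>0$, and $R_{ij}=0$ otherwise. Buyer $i$ knows $R_i$, and $\langle b_i^1,R_i\rangle=B_i$.

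**Proposition 3.1.** *For every session and every opening $w$, which need not be the one used,*
$$W^*-W(x^k)\le\ell:=\frac1k\sum_{n=1}^k\big(W^*-W(x^n)\big)\le G(w,v)+\frac1k\sum_iB_i\log\frac{\langle w_i,R_i\rangle}{B_i}.$$

The last sum separates over buyers. Each buyer can control her own term by treating $R_i$ as a vector of investment returns.

### 3.2 Shortlist Policies and the Algorithm

Let $B_{\max}=\max_iB_i$ and $\kappa=NB_{\max}$, so that $\kappa=1$ for equal budgets. Fix $\epsilon\in(0,1/4]$ and put
$$\sigma=2+\frac{\log N}{\epsilon},\qquad C^*=\frac{32\kappa}{\epsilon^8},\qquad \tau=\frac{\epsilon}{4M},\qquad s=\frac{\tau}{4\sigma}.$$
Let $\Lambda=\{2e^{-ns}:n=0,1,\dots\}\cap[\tau,2]$. A *policy* is a pair $\pi=(C,\lambda)$ in $\Pi=\{1,C^*\}\times\Lambda^M$. It gives buyer $i$ the *shortlist* $z_i\in[0,1]^M$ defined by
$$z_{ij}=\min\Big\{1,\Big(\frac{CB_iv_{ij}}{\lambda_jU_i}\Big)^{\sigma}\Big\},\qquad U_i=\langle v_i,z_i\rangle. \tag{2}$$
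As a function of $U_i>0$, the quantity $\langle v_i,z_i\rangle$ is positive, continuous and nonincreasing. Hence (2) has a unique solution.

The shortlist is a smoothed list of the items with the best value relative to the reference prices $\lambda$. The policy opens with $w^\pi=\mathrm{PR}(z)$. The row $w_i^\pi$ depends on the profile only through $v_i$.

> **ALGORITHM 1: Proportional response with learned openings (buyer $i$)**
>
> Start with the uniform distribution $\mu_{i,1}$ on $\Pi$. For $t=1,\dots,T$:
>
> 1. Observe $v_{i,t}$ and open with $b_{i,t}^1=\sum_\pi\mu_{i,t}(\pi)\,w_i^\pi(v_{i,t})$.
> 2. Take part in the session and compute $R_{i,t}$.
> 3. Set $\mu_{i,t+1}(\pi)=\mu_{i,t}(\pi)\,\langle w_i^\pi(v_{i,t}),R_{i,t}\rangle/B_i$.

For $k=1$, step 3 is itself a proportional response: each policy is weighted by the utility that its bids earned.

### 3.3 Assumptions and Performance Metrics

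Buyers know $M$, $N$, $\kappa$ and their own budgets, but not the distributions. The *dynamic fairness regret* is
$$\mathcal F_T=\sum_{t=1}^T\big(W_t^*-W_t(x_t^k)\big).$$
Every term is nonnegative. The number $e^{-\mathcal F_T/T}$ is the geometric mean, over periods, of the achieved fraction of the optimal Nash social welfare.

**Proposition 3.2.** *Under Algorithm 1, for every valuation sequence and every $\pi\in\Pi$,*
$$\mathcal F_T\le\sum_t\ell_t\le\sum_tG(w^\pi(v_t),v_t)+\frac{\log|\Pi|}{k}.$$
*Moreover, $G(w^\pi(v),v)\le\log(2MN^2)$ for all $v$.*

Here $\log|\Pi|=\mathcal O\big(M\log(M\epsilon^{-1}\log 2N)\big)$, which does not depend on $T$.

## 4 Stationary Input

**Assumption 4.1.** The profiles $v_t$ are drawn independently from a product distribution $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$.

The distributions $\mathcal D_i$ may differ, and each buyer's values may be arbitrarily correlated across items. Put
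$$\gamma=\min\Big\{h(1)+2\epsilon,\ \ 26\epsilon+\frac1k\log\frac{64\kappa}{\epsilon^9}\Big\}.$$
The following is our main result. The proofs for this section are in Appendix C.

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 1 satisfies*
$$\mathbb E\mathcal F_T\le\gamma T+\frac{\log|\Pi|}{k}.$$
*For $\epsilon=1/(1000k)$, we have both $e^{-\gamma}>0.56$ and $\gamma=\mathcal O(\log(2\kappa k)/k)$, with an absolute constant.*

When $\kappa$ is bounded, market size affects the learning time but not the session length. The constant in the second bound is large, and we have not optimized it.

**Corollary 4.1.** *Let $\bar\gamma=\gamma+\log|\Pi|/(kT)$, and let $u_{i,t}$ be the realized utility. Then*
$$\frac1T\sum_t\mathbb E\sum_iB_i\Big|\frac{u_{i,t}}{u^*_{i,t}}-1\Big|\le\sqrt{2\bar\gamma},\qquad\text{and for }k\ge2,\quad\frac1T\sum_t\mathbb E\|p_t^k-p_t^*\|_1^2\le4\bar\gamma.$$

By Proposition 3.2, it suffices to find one policy with a small expected gap. Define the *load* of a policy as $\max_j\sum_i\mathbb Ez_{ij}$. This is the largest expected number of buyers who shortlist an item.

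**Theorem 4.2.** *Let $v$ have a product distribution.*

*(a) Some policy in $\Pi$ has load at most $e^\epsilon$ and satisfies $\mathbb E[W^*-W(z)]\le\epsilon$.*

*(b) Some policy in $\Pi$ has load at most $64\kappa/\epsilon^9-1$ and admits feasible allocations $y(v)\le z$ with $\mathbb E[W^*-W(y)]\le13\epsilon$.*

In (a), supply is respected only approximately and in expectation. Part (b) is the main step. Shortlists chosen without communication contain a nearly optimal allocation that respects supply in every realization.

To prove (b), we introduce reserve prices at which a small fraction of each item is unsold on average. A buyer needs to go beyond her shortlist only if almost nothing on it is unsold. Each competitor can change the unsold value by at most her own budget, so independence makes this event rare. The reserves are an auxiliary device, and the actual sessions have none.

The next lemma turns a bound on the load into a bound on the gap.

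**Lemma 4.1.** *If $v$ has a product distribution and $\pi\in\Pi$ has load at most $K$, then $\mathbb EW(z)\le\mathbb ES(w^\pi)+h(K)$.*

Algorithm 1 stores a number of weights that is exponential in $M$. This can be avoided.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $T\ge2$.*

*(a) There is a decentralized rule with*
$$\mathbb E\mathcal F_T\le\gamma T+\mathrm{poly}(M,\log N,1/\epsilon)\log T.$$
*In each period, a buyer solves (2) at most once and performs polynomially many real operations.*

*(b) Suppose each buyer has at most $L$ possible valuations. For each valuation, she stores an opening, initially uniform on the items she values. After using it, she replaces it by $(1-\eta)b_i^1+\eta b_i^{k+1}$, where $0<\eta\le1/2$. Then, for every $\epsilon\in(0,1/4]$,*
$$\mathbb E\mathcal F_T\le\gamma T+\frac{L(\eta^{-1}+M)\log M+3\eta MT}{k}.$$

With $\eta$ of order $T^{-1/2}$, the learning cost in (b) is of order $\sqrt T$. This rule uses no shortlists and no knowledge of $N$ or $\kappa$.

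## 5 Non-stationary Input

Now let $(v_t)$ be any random sequence, and let $\mathcal P_t$ be the marginal law of $v_t$. Only the average of these laws matters.

**Theorem 5.1.** *Suppose $\frac1T\sum_t\mathcal P_t$ is within total variation distance $\delta$ of a product distribution. Then Algorithm 1 satisfies*
$$\mathbb E\mathcal F_T\le\gamma T+\delta T\log(2MN^2)+\frac{\log|\Pi|}{k}.$$

**Adversarial corruptions.** Suppose an adversary, possibly adaptive, alters at most $A$ periods of an input satisfying Assumption 4.1. Then $\delta T\le A$.

**Ergodic input.** If buyers follow mutually independent stationary processes, then $\delta=0$, however slowly they mix. If $\mathcal P_t$ converges geometrically to a product law, then $\delta T$ is bounded.

**Periodic input.** Suppose there are $Q$ publicly known seasons, each with its own product law. Running one copy of the algorithm per season gives $\mathbb E\mathcal F_T\le\gamma T+Q\log|\Pi|/k$.

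## 6 Lower Bounds

**Proposition 6.1.** *The following statements hold with equal budgets.*

*(a) Consider the online proportional response of Yang et al. (2024), $b_{ij,t}\propto v_{ij,t}x_{ij,t-1}$. Under Assumption 4.1 with $N=M=2$, the almost sure lower limit of $\mathcal F_T/T$ can be arbitrarily large.*

*(b) For all integers $k\ge1$ and $a\ge2$, there is a deterministic market with $N=2a^{k+1}$ in which a session opened with $b_i^1\propto v_i$ loses at least $\frac12\log(a/8)$.*

*(c) For every prime $m$, there is a market with $N=2m^2$ correlated buyers and i.i.d. periods in which all one-round strategies have $\mathbb E\mathcal F_T\ge\frac T2\log(m/8)$.*

*(d) There is a market satisfying Assumption 4.1 with $N=M=2$ in which every rule for choosing openings has $\mathbb E\mathcal F_T\ge T/(4(2k+1)^2)$.*

Part (b) shows that the factor $\log N$ in the classical bound is necessary without informed openings. Part (d) shows that a term linear in $T$ cannot be avoided against our benchmark. Both concern proportional response sessions, rather than arbitrary communication protocols.

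## 7 Conclusions and Future Works

With independent buyers and comparable budgets, the part of price discovery that depends on market size can be done once, by learning. The part that must be repeated in every period depends only on the desired accuracy.

Several questions remain. The best worst-case loss lies between order $1/k^2$ and order $\log k/k$, and we do not claim that $0.56$ is optimal for one round. We have not determined whether the dependence on $\kappa$ is necessary. We have shown that independence is needed only for $k=1$. Strategic buyers and nonlinear utilities are also left open.

## References

- Ahmadian, S., Cohen, E., and Roghani, M. (2026). Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161.
- Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS*.
- Behnezhad, S. (2026). Stochastic matching with polynomial degree. arXiv:2611.03367.
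- Behnezhad, S., Derakhshan, M., and Hajiaghayi, M. (2020). Stochastic matching with few queries: $(1-\varepsilon)$ approximation. *STOC*.
- Birnbaum, B., Devanur, N. R., and Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. *EC*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brânzei, S., Gkatzelis, V., and Mehta, R. (2017). Nash social welfare approximation for strategic agents. *EC*.
- Censor-Hillel, K., Dudeja, A., and Giakkoupis, G. (2026). Distributed stochastic graph algorithms. arXiv:2605.21248.
- Cheung, Y. K., Hoefer, M., and Nakhe, P. (2019). Tracing equilibrium in dynamic markets via distributed adaptation. *AAMAS*.
- Cohen, I. R., and Panigrahi, D. (2023). A general framework for learning-augmented online allocation. arXiv:2305.18861.
- Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1(1).
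- Eisenberg, E., and Gale, D. (1959). Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30(1).
- Gao, Y., Peysakhovich, A., and Kroer, C. (2021). Online market equilibrium with application to fair division. *NeurIPS*.
- Lavastida, T., Moseley, B., Ravi, R., and Xu, C. (2021). Learnable and instance-robust predictions for online matching, flows and load balancing. *ESA*.
- Liao, L., Gao, Y., and Kroer, C. (2022). Nonstationary dual averaging and online fair allocation. *NeurIPS*.
- Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Shmyrev, V. I. (2009). An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3(4).
- Yang, Y., Lee, Y.-C., Chen, P.-A., and Lin, C.-C. (2024). Robustness of online proportional response in stochastic online Fisher markets: A decentralized approach. arXiv:2406.00160.
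- Yang, Z., Kumar, R., and Kroer, C. (2026). Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.
- Zhang, L. (2011). Proportional response dynamics in the Fisher market. *Theoretical Computer Science*, 412(24).

## A Preliminaries

### A.1 Proof of Lemma 2.1

The utility from $X(b)$ is $\sum_j(b_{ij}/B_i)(B_iv_{ij}/p_j)$. Jensen's inequality gives the first claim.

Let $z\ge0$ have positive utilities, and let $b=\mathrm{PR}(z)$ have prices $p$. Substituting $B_iv_{ij}=u_i(z_i)b_{ij}/z_{ij}$ and applying the log-sum inequality gives
$$S(b)=W(z)+\sum_{i,j}b_{ij}\log\frac{b_{ij}}{z_{ij}}-\sum_jp_j\log p_j\ \ge\ W(z)-\sum_jp_j\log\sum_iz_{ij}. \tag{3}$$
For feasible $z$, this proves the second claim. The third follows by substituting (1) into the definition of $S$. ∎

### A.2 An Auxiliary Market with Reserve Prices

Fix reserves $\lambda>0$. At prices $p>0$, let buyer $i$ demand
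$$x_{ij}=\Big(\frac{v_{ij}}{\rho_ip_j}\Big)^\sigma,\qquad\text{where }\ \rho_i^\sigma=\frac1{B_i}\sum_jv_{ij}^\sigma p_j^{1-\sigma}. \tag{4}$$
She spends exactly $B_i$. The revenue of item $j$ is
$$r_j=\sum_ip_jx_{ij}=\sum_iB_i\frac{v_{ij}^\sigma p_j^{1-\sigma}}{\sum_{j'}v_{ij'}^\sigma p_{j'}^{1-\sigma}}. \tag{5}$$
A *reserve equilibrium* satisfies $p_j=\max\{\lambda_j,r_j\}$ for all $j$. Its *unsold value* is $d_j=p_j-r_j=(\lambda_j-r_j)^+$. The same definitions apply to a subset of the buyers, with budgets unchanged.

**Lemma A.1.** *The reserve equilibrium exists and is unique. Removing buyers or lowering reserves weakly lowers all prices. It also weakly lowers the revenue of every item whose reserve is unchanged. If reserves fall by a factor of at most $e^s$, so do prices.*

*Proof.* Reserve equilibria are the fixed points of
$$A(p)_j=\max\{\lambda_j,\ p_j^{1-1/\sigma}r_j^{1/\sigma}\}=\max\Big\{\lambda_j,\ \Big(\sum_i(v_{ij}/\rho_i)^\sigma\Big)^{1/\sigma}\Big\}.$$
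Each $1/\rho_i$ is nondecreasing in $p$ and homogeneous of degree $1-1/\sigma$. Thus $A$ is monotone, and it contracts $\|\log p-\log p'\|_\infty$ by the factor $1-1/\sigma$. This gives existence and uniqueness.

Removing buyers or lowering reserves produces a map $A'\le A$, so its fixed point satisfies $p'\le p$. If only reserves change, by a factor of at most $e^s$, then $A'(e^{-s}p)\ge e^{-s}p$. Hence $p'\ge e^{-s}p$.

Let $\lambda_j$ be unchanged. If $p_j'<p_j$, then $p_j>\lambda_j$, and so $r_j=p_j>p'_j\ge r_j'$. If $p_j'=p_j$, then (5) and $p'\le p$ give $r_j'\le r_j$. ∎

Let the superscript $-l$ denote the market without buyer $l$, and put $\Delta^l=r-r^{-l}$. Total revenue equals total budget, so Lemma A.1 gives
$$\Delta^l\ge0,\qquad\sum_j\Delta_j^l=B_l,\qquad0\le p-p^{-l}\le\Delta^l,\qquad0\le d^{-l}-d\le\Delta^l. \tag{6}$$

## B Proofs in Section 3

### B.1 Proof of Proposition 3.1

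Lemma 2.1 gives $W(x^n)\le S(b^{n+1})\le W(x^{n+1})$, which proves the first inequality.

Let $c$ be proper, with prices $p^c$. Whenever $v_{ij}>0$, we have $b_{ij}^{n+1}/b_{ij}^n=B_iv_{ij}/(p_j^nu_i(x_i^n))$. Therefore
$$\sum_{i,j}c_{ij}\log\frac{b_{ij}^{n+1}}{b_{ij}^n}=S(c)-W(x^n)+D(p^c\|p^n)\ge S(c)-W(x^n).$$
Sum over $n$, and then apply Jensen's inequality with weights $c_{ij}/B_i$:
$$\sum_{n=1}^k\big(S(c)-W(x^n)\big)\le\sum_{i,j}c_{ij}\log R_{ij}\le D(c\|w)+\sum_iB_i\log\frac{\langle w_i,R_i\rangle}{B_i}.$$
Divide by $k$, add $W^*-S(c)$ and minimize over $c$. ∎

### B.2 Proof of Proposition 3.2

Since $\langle b^1_{i,t},R_{i,t}\rangle=B_i$, each $\mu_{i,t}$ is a probability distribution. Hence
$$\prod_t\frac{\langle w_i^\pi(v_{i,t}),R_{i,t}\rangle}{B_i}=\frac{\mu_{i,T+1}(\pi)}{\mu_{i,1}(\pi)}\le|\Pi|.$$
Summing Proposition 3.1 over $t$ proves the first claim.

For the second, choose $j$ with $v_{ij}\ge1/M$. If $z_{ij}=1$, then $U_i\ge v_{ij}$. Otherwise $U_i>CB_iv_{ij}/\lambda_j$. In both cases $U_i\ge B_i/(2M)$. Since $-\sum_iB_i\log B_i\le\log N$, we get $W(z)\ge-\log(2MN)$.

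By (3), $S(w^\pi)\ge W(z)-\log N$. Also $W^*\le0$. Taking $c=w^\pi$ in the definition of $G$ finishes the proof. ∎

## C Proofs in Section 4

We write $w=w^\pi$ and $q_j=\sum_iw_{ij}$. A bar over a random variable denotes its expectation. By (2),
$$\frac{CB_iv_{ij}}{U_i}\ge\lambda_jz_{ij}^{1/\sigma},\ \text{ with equality if }z_{ij}<1,\qquad\text{and so}\qquad Cq_j\ge\lambda_j\sum_iz_{ij}^{1+1/\sigma}. \tag{7}$$
Hölder's inequality and $N^{1/(\sigma+1)}\le e^\epsilon$ show that, for $a\ge1$,
$$\sum_i\mathbb Ez_{ij}^{1+1/\sigma}\le a\quad\Longrightarrow\quad\sum_i\mathbb Ez_{ij}\le e^\epsilon a. \tag{8}$$

### C.1 Choosing the Reference Prices

Define the *slack* of item $j$ by
$$g_j=\lambda_j\Big(1-\sum_iz_{ij}^{1+1/\sigma}\Big)\ \text{ if }C=1,\qquad g_j=d_j-\epsilon(r_j+q_j)\ \text{ if }C=C^*.$$
Here $r$ and $d$ come from the reserve equilibrium with reserves $\lambda$. In both cases $-1\le g_j\le\lambda_j$. Call $\lambda$ *balanced* if $0\le\bar g_j\le\epsilon/M$ for all $j$.

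**Lemma C.1.** *Fix $C$, and suppose that estimates of $\bar g_j$ with error at most $\tau$ are available. Start from $\lambda=(2,\dots,2)$. While some estimate exceeds $3\tau$, multiply one corresponding $\lambda_j$ by $e^{-s}$ and estimate again. This process stops within $M|\Lambda|$ steps at a balanced point of $\Lambda^M$. In particular, such a point exists.*

*Proof.* Consider one step on $\lambda_j$ at a fixed profile. Every $U_i$ weakly increases. For $j'\ne j$, the quantities $z_{ij'}$ and $q_{j'}$ therefore weakly decrease. So does $r_{j'}$, by Lemma A.1. Hence $g_{j'}$ does not decrease.

Each of $z_{ij}$, $q_j$ and $\lambda_j\sum_iz_{ij}^{1+1/\sigma}$ grows by a factor of at most $e^{\sigma s}$. The same holds for $r_j$, by Lemma A.1 and (5). Also, $\lambda_j$ falls by at most $2s$. Using $r_j,q_j\le1$ and (7), we see that $g_j$ falls by at most
$$2s+(1+2\epsilon)(e^{\sigma s}-1)\le4\sigma s=\tau.$$

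Initially every $g_j\ge1/2$, and a step on $j$ is taken only if $\bar g_j>2\tau$. Thus $\bar g_j\ge\tau$ holds throughout for all $j$. This forces $\lambda_j\ge\tau$, so the process stays in $\Lambda^M$ and stops. At that point $\bar g_j\le4\tau=\epsilon/M$. ∎

### C.2 Proof of Theorem 4.2(a)

Take $C=1$ and a balanced $\lambda$. By (8), the load is at most $e^\epsilon$. By concavity,
$$W^*-W(z)\le\sum_{i,j}\frac{B_iv_{ij}}{U_i}(x^*_{ij}-z_{ij})\le\sum_{i,j}\lambda_jz_{ij}^{1/\sigma}(x^*_{ij}-z_{ij})\le\sum_jg_j.$$
The middle inequality uses (7) and the fact that $x_{ij}^*-z_{ij}\le0$ when $z_{ij}=1$. The last uses $z_{ij}\le1$ and $\sum_ix^*_{ij}\le1$. The right side has expectation at most $\epsilon$. ∎

### C.3 Proof of Theorem 4.2(b)

Take $C=C^*$ and a balanced $\lambda$. Let $x,p,\rho,r,d$ describe the reserve equilibrium. Since $\sum_jr_j=\sum_jq_j=1$, balance gives
$$\bar d_j\ge\epsilon(\bar r_j+\bar q_j),\qquad\sum_j\bar d_j\le3\epsilon. \tag{9}$$

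**Step 1: the load.** We have $\lambda_j\ge\bar d_j\ge\epsilon\bar q_j$. By (7) and (8), the load is at most $K=e^\epsilon C/\epsilon$. Moreover, $1+K\le2C/\epsilon=64\kappa/\epsilon^9$.

**Step 2: the reserve equilibrium is nearly optimal.** The allocation $x$ is feasible because $r\le p$. By (4),
$$v_{ij}=\rho_ip_jx_{ij}^{1/\sigma}\le\rho_ip_j. \tag{10}$$
Let $P=\sum_jp_j=1+\sum_jd_j$. From $u_i^*\le\rho_i\langle p,x_i^*\rangle$ and Jensen's inequality,
$$W^*\le\sum_iB_i\log(B_i\rho_i)+\log P.$$
Jensen's inequality with weights $p_j/P$ also gives
$$u_i(x_i)=\rho_i\sum_jp_jx_{ij}^{1+1/\sigma}\ge B_i\rho_i(B_i/P)^{1/\sigma}.$$
Combining these bounds with (9),
$$\mathbb E[W^*-W(x)]\le\Big(1+\frac1\sigma\Big)\mathbb E\log P+\frac{\log N}{\sigma}\le5.5\epsilon. \tag{11}$$

**Step 3: few buyers leave their shortlists.** Let $F_i$ be the event $CB_i\rho_i<U_i$. Outside $F_i$ we have $x_i\le z_i$, by (2), (4), $p\ge\lambda$ and $x_{ij}\le1$. We claim that
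$$\sum_iB_i\Pr(F_i)\le3\epsilon^2. \tag{12}$$

Put $I_j=\sum_l\mathbb E\Delta_j^l$. By (6), $\sum_jI_j=1$. Call item $j$ *stable* if $I_j\le\bar d_j/\epsilon^3$. By (9),
$$\sum_{j\text{ unstable}}\bar q_j\le\epsilon^{-1}\sum_{j\text{ unstable}}\bar d_j\le\epsilon^2.$$
Let $\hat z_i$ be $z_i$ with the unstable coordinates set to zero. Let $H_i$ be the event $u_i(\hat z_i)<U_i/2$, which depends only on $v_i$. On $H_i$, the opening $w_i$ puts more than $B_i/2$ on unstable items. Hence
$$\sum_iB_i\Pr(H_i)\le2\epsilon^2.$$

Suppose that $F_i$ occurs and $H_i$ does not. By (10),
$$\langle\hat z_i,p\rangle\ge U_i/(2\rho_i)>CB_i/2.$$
If $d_j>0$, then $p_j=\lambda_j$, and comparing (2) with (4) on $F_i$ gives $x_{ij}\ge z_{ij}$. Therefore
$$\langle\hat z_i,d\rangle\le\langle x_i,p\rangle=B_i.$$

Replace $v_i$ by an independent copy, and let $p',d'$ belong to the resulting reserve equilibrium. Applying (6) in both markets gives $p'\ge p^{-i}\ge p-\Delta^i$ and $d'\le d^{-i}\le d+\Delta^i$. Since $\hat z_i\le1$ and $C\ge4$, the event $F_i\setminus H_i$ implies
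$$\langle\hat z_i,p'\rangle\ge CB_i/4\qquad\text{and}\qquad\langle\hat z_i,d'\rangle\le2B_i. \tag{13}$$
The pair $(p',d')$ is independent of $v_i$ and has the law of $(p,d)$.

Condition on a value of $v_i$ outside $H_i$. Then $\zeta=\hat z_i$ is a fixed nonzero vector. Put $m=\langle\zeta,\bar d\rangle$. By (9), $0<\langle\zeta,\bar p\rangle\le2m/\epsilon$. Markov's inequality for the first condition in (13) gives
$$\Pr(F_i\mid v_i)\le\frac{8m}{\epsilon CB_i}. \tag{14}$$

For the second condition we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_l\mathbb E(f-f_l)^2$ whenever each $f_l$ does not depend on the $l$th variable. By (6) and stability,
$$\operatorname{Var}\langle\zeta,d'\rangle\le\sum_l\mathbb E\langle\zeta,\Delta^l\rangle^2\le B_{\max}\langle\zeta,I\rangle\le\frac{B_{\max}m}{\epsilon^3}.$$
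Here the expectations are over a fresh profile, with $\zeta$ held fixed. If $m\ge4B_i$, Chebyshev's inequality yields
$$\Pr(F_i\mid v_i)\le\frac{4B_{\max}}{\epsilon^3m}. \tag{15}$$
If $m<4B_i$, then (15) holds because its right side exceeds one.

Multiplying (14) and (15) eliminates $m$:
$$\Pr(F_i\mid v_i)^2\le\frac{32B_{\max}}{\epsilon^4CB_i}=\frac{\epsilon^4}{NB_i}.$$
Thus $\sum_iB_i\Pr(F_i\setminus H_i)\le\epsilon^2\sum_i\sqrt{B_i/N}\le\epsilon^2$, which proves (12).

**Step 4: repairing the allocation.** Put $Z_j=\sum_iz_{ij}$ and
$$y_{ij}=(1-\epsilon)x_{ij}\mathbf 1_{F_i^c}+\frac{\epsilon z_{ij}}{\max\{1,Z_j\}}.$$
Then $y$ is feasible and $y\le z$. Outside $F_i$, we have $\log(u_i(x_i)/u_i(y_i))\le-\log(1-\epsilon)\le2\epsilon$.

Let $L_i=\sum_j(w_{ij}/B_i)(1+\sum_{l\ne i}z_{lj})$. Independence and Step 1 give $\mathbb EL_i\le2C/\epsilon$. Jensen's inequality gives $u_i(y_i)\ge\epsilon U_i/L_i$. On $F_i$, (10) gives $u_i(x_i)\le B_i\rho_i<U_i/C$, and hence
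$$\log\frac{u_i(x_i)}{u_i(y_i)}\le\log\frac{L_i}{\epsilon C}\le3\log\frac1\epsilon+\frac{\epsilon^2L_i}{C}.$$
Using (12) and $\epsilon\log(1/\epsilon)\le1/e$, we obtain
$$\mathbb E[W(x)-W(y)]\le2\epsilon+9\epsilon^2\log\frac1\epsilon+2\epsilon\le7.5\epsilon.$$
Adding (11) completes the proof. ∎

### C.4 Proof of Lemma 4.1

Fix an item and omit its index. Discard buyers with $\bar z_i=0$. Let $P_i$ be Poisson with mean $\bar z_i$. Let $Y_i$ have the law defined by
$$\mathbb Ef(Y_i)=\mathbb E[z_if(w_i/z_i)]/\bar z_i.$$
Take all these variables independent. The $Y_i$ are bounded, since $w_i/z_i\le2M$ by Appendix B.2.

Let $f$ be convex on $\mathbb R_+$ with $f(0)=0$. Then $f(w_i)\le z_if(w_i/z_i)$, because $z_i\le1$. Also $nf(Y)\le f(nY)$ for all integers $n\ge0$. Thus
$$\mathbb Ef(w_i)\le\bar z_i\,\mathbb Ef(Y_i)\le\mathbb Ef(P_iY_i).$$

Let $\phi(a)=a\log a$. The $w_i$ are independent, so we may replace them by $P_iY_i$ one at a time, using $f(\cdot)=\phi(a+\cdot)-\phi(a)$. The log-sum inequality then gives
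$$\mathbb E\phi(q)\le\mathbb E\phi\Big(\sum_iP_iY_i\Big)\le\sum_i\mathbb E[P_iY_i\log Y_i]+\sum_i\mathbb E\Big[P_iY_i\log\sum_lP_l\Big].$$
The first sum equals $\sum_i\mathbb E[w_i\log(w_i/z_i)]$.

For independent Poisson variables, $\mathbb E[P_i\log\sum_lP_l]=\bar z_i\,h(\sum_l\bar z_l)$. Since $\bar z_i\mathbb EY_i=\bar w_i$, the second sum is at most $h(K)\bar q$. Now sum over items and use the identity in (3), together with $\sum_jq_j=1$. ∎

### C.5 Proof of Theorem 4.1

For the policy of Theorem 4.2(a), take $c=w$ in the definition of $G$. Lemma 4.1 gives
$$\mathbb EG\le\mathbb E[W^*-S(w)]\le\epsilon+h(e^\epsilon)\le h(1)+2\epsilon.$$

For the policy of Theorem 4.2(b), take $c=\mathrm{PR}(y)$. Then $S(c)\ge W(y)$. Since $y\le z$, we have $c_{ij}/w_{ij}\le U_i/u_i(y_i)$, and so $D(c\|w)\le W(z)-W(y)$. Lemma 4.1 and $S(w)\le W^*$ give $\mathbb EW(z)\le\mathbb EW^*+\log(64\kappa/\epsilon^9)$. Therefore
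$$\mathbb EG\le13\epsilon+\frac1k\Big(13\epsilon+\log\frac{64\kappa}{\epsilon^9}\Big).$$

Thus, for the better of the two values of $C$, every balanced $\lambda\in\Lambda^M$ gives a policy with
$$\mathbb E_{v\sim\mathcal D}\,G(w^\pi(v),v)\le\gamma. \tag{16}$$
Proposition 3.2 now yields $\mathbb E\mathcal F_T\le\mathbb E\sum_t\ell_t\le\gamma T+\log|\Pi|/k$. For $\epsilon=1/(1000k)$, we have $\gamma<0.576$, and $e^{-0.576}>0.56$. ∎

### C.6 Proof of Corollary 4.1

Fix a period. By (1), the numbers $B_iu_i/u_i^*$ sum to at most one. Complete them to a probability vector with one extra coordinate. The divergence of $(B_1,\dots,B_N,0)$ from this vector is $W^*-W(x^k)\le\ell$. Pinsker's inequality gives $\sum_iB_i|u_i/u_i^*-1|\le\sqrt{2\ell}$.

For $k\ge2$, Lemma 2.1 and the monotonicity of $W(x^n)$ give
$$\tfrac12\|p^k-p^*\|_1^2\le W^*-S(b^k)\le W^*-W(x^{k-1})\le\tfrac k{k-1}\ell\le2\ell.$$
Average over periods, using $\mathbb E\sum_t\ell_t\le\bar\gamma T$ and Jensen's inequality. ∎

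### C.7 Proof of Theorem 4.3

**(a)** The buyers first carry out the process of Lemma C.1 for the better value of $C$. Afterwards they always open with the resulting policy.

One period suffices to publish the sum of private numbers $a_i\in[0,B_i]$. In every round of that period, buyer $i$ bids $B_i/(2M)$ on each item, plus $a_i/2$ on item 1 and $(B_i-a_i)/2$ on item 2. The price of item 1 reveals $\sum_ia_i$. Each utility is at least $B_i/(2M)$, so the period loses at most $\log(2MN)$.

For a privately stored profile, $q_j$ and the revenue (5) at any common trial prices are such sums. So is $\lambda_j\sum_iz_{ij}^{1+1/\sigma}$ when $C=1$. Starting from $p=\lambda$, a total of $\mathcal O(\sigma\log(\sigma/\tau))$ iterations of the contraction $A$ determine all slacks within $\tau/2$.

At each step, the buyers average the slacks over $\mathcal O(\tau^{-2}\log(M|\Lambda|T))$ fresh profiles. By Hoeffding's inequality and a union bound, all estimates have error at most $\tau$ with probability at least $1-1/T$. If a step would leave $\Lambda^M$, the process is stopped. This phase lasts $\mathrm{poly}(M,\log N,1/\epsilon)\log T$ periods.

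In later periods, apply Proposition 3.1 with $w=b^1$, for which the last sum vanishes. If the estimates were accurate, the expected loss per period is at most $\gamma$, by (16). Otherwise it is at most $\log(2MN^2)$. The latter case contributes at most $\log(2MN^2)$ to $\mathbb E\mathcal F_T$.

**(b)** Fix a buyer and a valuation that occurs in $n$ periods. Sums over $t$ below run over these periods, and $j$ ranges over the items she values.

The stored bid on $j$ starts at no less than $B_i/M$ and never exceeds $B_i$. At each use it is multiplied by $1-\eta+\eta R_{j,t}$. Hence $\sum_t\log(1-\eta+\eta R_{j,t})\le\log M$.

Put $\psi_{j,t}=\eta^{-1}\log(1+\eta R_{j,t})$. Since $1+\eta R\le(1-\eta+\eta R)/(1-\eta)$ and $-\log(1-\eta)\le\eta+\eta^2$,
$$\sum_t\psi_{j,t}\le\eta^{-1}\log M+(1+\eta)n.$$
Also $R=(e^{\eta\psi}-1)/\eta\le\psi e^{\eta\psi}$. Every probability vector $\omega$ on these items therefore satisfies
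$$\log\langle\omega,R_t\rangle\le\log\langle\omega,\psi_t\rangle+\eta\max_j\psi_{j,t}\le\langle\omega,\psi_t\rangle-1+\eta\sum_j\psi_{j,t}.$$
Summing over $t$ gives at most
$$(1+\eta M)\big(\eta^{-1}\log M+(1+\eta)n\big)-n\le(\eta^{-1}+M)\log M+3\eta Mn.$$
Take $\omega=w_i^\pi(v_i)/B_i$ for the policy in (16). Sum over valuations and apply Proposition 3.1. ∎

## D Proof of Theorem 5.1

Choose $\pi$ satisfying (16) for the given product distribution. The function $v\mapsto G(w^\pi(v),v)$ takes values in $[0,\log(2MN^2)]$. Its expectation under $\frac1T\sum_t\mathcal P_t$ is therefore at most $\gamma+\delta\log(2MN^2)$. Proposition 3.2 holds on every sample path, so taking expectations proves the theorem. ∎

## E Proof of Proposition 6.1

**(a)** Let $0<\beta<1/4$. With probability $2/3$, buyer $i$ values item $i$ at $1$ and the other item at $\beta$. Otherwise her values are reversed.

In each period, the update multiplies $x_{11}x_{22}/(x_{12}x_{21})$ by $v_{11}v_{22}/(v_{12}v_{21})$. The logarithm of this factor has positive mean. Hence $\min\{x_{12},x_{21}\}\to0$ almost surely.

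Both buyers are reversed in a fraction $1/9$ of the periods. In all sufficiently late such periods, one utility is at most $2\beta$ and the other at most $2$, while both could be $1$. Thus $\liminf\mathcal F_T/T\ge\frac1{18}\log\frac1{4\beta}$, which is unbounded as $\beta\to0$.

**(b)** Take $a^{k+1}$ private items, $a^k$ common items and two groups of $a^{k+1}$ buyers. All values are $0$ or $1$. Each buyer of the first group values her own private item and all common items. Each buyer of the second group values all private items. Measure money in units of one budget.

By symmetry, the second group always bids a total of $1$ on each private item. Each first-group buyer always gets utility $1/a$ from common items. Let $\alpha_n$ be her bid on her private item in round $n$. Her share of that item is at most $\alpha_n$, so $\alpha_{n+1}\le a\alpha_n$.

Since $\alpha_1\le a^{-k}$, her final utility is at most $2/a$. Second-group utilities are at most $1$. Splitting the private items between the groups would give everyone at least $1/2$. The loss is therefore at least $\frac12\log(a/8)$.

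**(c)** The items are the $m^2$ points of the plane $\mathbb F_m^2$ and $m-1$ common items. For each of the $m^2$ nonvertical lines, a *line buyer* values its points. For each point, a *point buyer* values that point and the common items. All values are $0$ or $1$. In each period, relabel items and buyers by fresh independent uniform permutations.

Condition on the past and on the strategies' randomness, so that each bid depends only on the buyer's label and labeled set of valued items. A given point is valued by $m+1$ buyers. Their sets all have size $m$ and meet pairwise only in that point. Their labels and labeled sets are therefore exchangeable, and so are their bids on that point. The point buyer's expected share is thus at most $1/(m+1)$.

The expected average utility of point buyers is at most $1/(m+1)+(m-1)/m^2\le2/m$. The average utility of line buyers is at most $1$. Jensen's inequality gives $\mathbb EW\le\frac12\log(2/m)$.

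Now give half of each point to its point buyer, and divide the rest equally among its line buyers. This shows $W^*\ge-\log2$, which proves the bound.

**(d)** Buyer 1 has valuation $(1,1)$. Buyer 2 has $(1,0)$ or $(0,1)$ with equal probability. With probability at least $1/2$, buyer 1 opens with at least half her budget on the contested item.

In that case, let $\xi_n$ be her share of this item in round $n$, so $\xi_1\ge1/3$. She next bids at least a fraction $\xi_n/(1+\xi_n)$ of her budget on it. Hence $\xi_{n+1}\ge\xi_n/(1+2\xi_n)$, and by induction $\xi_k\ge1/(2k+1)$. Then
$$W(x^k)\le\tfrac12\log\big((1+\xi_k)(1-\xi_k)\big)\le-\frac1{2(2k+1)^2},$$
while $W^*\ge0$. Taking expectations gives the claim. ∎
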